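\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\EI{\mathcal{E}_\infty}
\def\R{\mathbb R}
\def\e{\varepsilon}

\title{A Short Proof of the Quasiconvexity of the Error\\ in Fitting Exponential Decays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Torvisco, Arias and Cabello S\'anchez proved that the least max-norm error made in fitting some observations by $a\exp(kt)+b$ is a quasiconvex function of $k$, and a strictly quasiconvex one unless the extreme values of the observations alternate. We give a short, self-contained proof of both statements. For each $k$, three of the observations provide a monotone function that stays below the error and touches it at $k$.
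\end{abstract}

\section{Introduction}

A quantity that relaxes towards equilibrium, such as the temperature of a cooling body, is often modelled by $a\exp(kt)+b$ with $k<0$. Once $k$ is fixed, choosing $a$ and $b$ is a linear problem. Fitting the model therefore amounts to minimizing a function of one variable, and one would like to know that a search for its minimum cannot be trapped at a wrong value.

Max-norm approximation by these functions was studied by Rice~\cite{rice} and, within a wider family, by Dunham~\cite{dunham}; Barrodale, Roberts and Hunt~\cite{brh} treated numerically the models with a single nonlinear parameter. Torvisco, Arias and Cabello S\'anchez~\cite[Theorem~2.17]{tac} proved that the error is quasiconvex in $k$, and based their algorithm TAC on this fact. Their proof takes the best approximations for two values of $k$, distinguishes cases according to how the two graphs meet, and builds an exponential of intermediate rate between them. It is the only proof we know of, and the one to which their later work~\cite{cheb} refers.

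Our purpose is to prove the same theorem without comparing any two exponentials. We use one best approximation, the one for the intermediate rate, and look only at three points where its error alternates. Section~\ref{s_quasi} contains the whole argument. In Section~\ref{s_final} we compare it with the original one and extend it to all real rates.

The tools are classical. Lemma~\ref{l_alt} is a case of Chebyshev's alternation theorem, also found in~\cite[Proposition~2.3]{tac}, and we include its usual proof. Bounding the error from below by a linear relation that all the approximants satisfy is an idea of de la Vall\'ee Poussin; see~\cite[Chapters~2 and~3]{cheney} for this theory. For exponentials with fixed $k$, the reduction to three observations is used in~\cite[Section~2.1]{cheb}, where it is attributed to~\cite{econ}. Besides, \cite[Section~4]{cheb} points out that the type of the alternation tells on which side the optimal rate lies. What we add is the observation that the three-point bound is monotone in $k$ and that this alone yields the theorem, strictness included.

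We fix $n\geq3$, instants $t_1<\dots<t_n$ and observations $T=(T_1,\dots,T_n)\in\R^n$. For $k<0$, let $G_k$ be the plane spanned by
\[
E_k=(e^{kt_1},\dots,e^{kt_n})\quad\text{and}\quad I=(1,\dots,1),
\]
and let
\[
\EI(k)=\min\{\|T-g\|_\infty: g\in G_k\}.
\]
The minimum exists because $G_k$ is closed in $\R^n$, and any vector attaining it is called a \emph{best approximation} to $T$ in $G_k$. We say that $T$ has \emph{a minimum between two maxima} if $T_i=T_m=\max_l T_l$ and $T_j=\min_l T_l$ for some $i<j<m$, and \emph{a maximum between two minima} if this happens to $-T$.

\begin{definition}
A real function $h$ on an interval is quasiconvex if
\[
h(k_2)\leq\max\{h(k_1),h(k_3)\}\quad\text{whenever } k_1<k_2<k_3,
\]
and strictly quasiconvex if equality never occurs.
\end{definition}

\section{Quasiconvexity of $\EI$}\label{s_quasi}

Two facts are needed:
\begin{enumerate}
\item The error of a best approximation alternates at three indices.
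\item Of any three coordinates of a vector in $G_k$, the middle one is an average of the other two, with weights that are monotone in $k$.
\end{enumerate}

\subsection{Three indices for each $G_k$}

\begin{lemma}\label{l_alt}
Let $f$ be a best approximation to $T$ in $G_k$, $x=T-f$ and $r=\|x\|_\infty$. Then $x_i=-x_j=x_m=\pm r$ for some $i<j<m$.
\end{lemma}

\begin{proof}
Suppose not. Then $r>0$, and the coordinates of $x$ of modulus $r$, read from left to right, change sign at most once. Choose an instant $c$ strictly separating the two signs, or $c<t_1$ if only one sign occurs. As $e^{kt}$ is strictly monotone in $t$, one of the two vectors $v=\pm(E_k-e^{kc}I)\in G_k$ satisfies $v_lx_l>0$ whenever $|x_l|=r$. For small $\e>0$, subtracting $\e v$ from $x$ reduces the moduli of these coordinates and keeps the remaining moduli below $r$. So $f+\e v$ is closer to $T$ than $f$, a contradiction.
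\end{proof}

\subsection{The same three indices for every $k$}

\begin{lemma}\label{l_theta}
Given $i<j<m$, there is a strictly increasing function $\theta$, with values in $(0,1)$, such that
\[
g_j=\theta(k)\,g_i+(1-\theta(k))\,g_m\qquad\text{for every $k$ and every } g\in G_k.
\]
\end{lemma}

\begin{proof}
Consider the positive functions
\[
A(k)=\int_{t_i}^{t_j}e^{k(t-t_j)}\,dt,\qquad B(k)=\int_{t_j}^{t_m}e^{k(t-t_j)}\,dt.
\]
The sign of $t-t_j$ shows that $A$ is strictly decreasing and $B$ is strictly increasing, so $\theta=B/(A+B)$ is strictly increasing. If $g=aE_k+bI$ and $s=ake^{kt_j}$, then $g_j-g_i=sA(k)$ and $g_m-g_j=sB(k)$. Hence $B(k)(g_j-g_i)=A(k)(g_m-g_j)$, which is the required identity.
\end{proof}

\begin{remark}
An equivalent monotonicity statement appears inside the proof of~\cite[Lemma~2.10]{tac}. There it serves to solve an interpolation problem, and it is obtained by counting intersections and computing limits.
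\end{remark}

\subsection{Main Result}

\begin{theorem}[{\cite[Theorem~2.17]{tac}}]\label{t_main}
The function $\EI$ is quasiconvex on $(-\infty,0)$. It is strictly quasiconvex if $T$ has neither a minimum between two maxima nor a maximum between two minima.
\end{theorem}

\begin{proof}
Let $k_1<k_2<k_3<0$, let $f$ be a best approximation to $T$ in $G_{k_2}$ and put $r=\EI(k_2)$. Changing $T$ to $-T$ affects neither $\EI$ nor the hypothesis, so by Lemma~\ref{l_alt} we may assume that, for some $i<j<m$,
\begin{equation}\label{e_alt}
T_i-f_i=T_m-f_m=f_j-T_j=r.
\end{equation}
Take the function $\theta$ of Lemma~\ref{l_theta} for these indices and define
\begin{equation}\label{e_L}
L(k)=\tfrac12\bigl(\theta(k)(T_i-T_m)+T_m-T_j\bigr).
\end{equation}
This function is monotone, and strictly so if $T_i\neq T_m$. By Lemma~\ref{l_theta}, for every $k$ and every $g\in G_k$,
\begin{equation}\label{e_mean}
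L(k)=\frac{\theta(k)}2(T_i-g_i)+\frac{1-\theta(k)}2(T_m-g_m)+\frac12(g_j-T_j).
\end{equation}
The three weights are positive and add up to $1$. Thus $L(k)\leq\EI(k)$ for every $k$, while taking $g=f$ and using \eqref{e_alt} gives $L(k_2)=r$. Therefore
\[
\EI(k_2)=L(k_2)\leq\max\{L(k_1),L(k_3)\}\leq\max\{\EI(k_1),\EI(k_3)\},
\]
and $\EI$ is quasiconvex.

The first inequality is strict unless $T_i=T_m$. In that case \eqref{e_alt} gives $f_i=f_m$, so $f$ is a constant vector $bI$, because $e^{k_2t_i}\neq e^{k_2t_m}$. Then all the coordinates of $T$ lie in $[b-r,b+r]$, with $T_i=T_m=b+r$ and $T_j=b-r$. That is, $T$ has a minimum between two maxima.
\end{proof}

\begin{remark}
The assumption $n\geq3$ is tacit in the statement given in~\cite{tac}. For $n\leq2$ we have $G_k=\R^n$ and $\EI\equiv0$, which is quasiconvex but not strictly so.
\end{remark}

Although the theorem does not need them, three known complements can be read off from \eqref{e_mean}.
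\begin{enumerate}
\item The best approximation in each plane is unique. Indeed, if $g\in G_{k_2}$ is also a best approximation, then \eqref{e_mean} writes $r$ as an average of three numbers not exceeding $r$. All three must equal $r$, so $g_i=f_i$ and $g_m=f_m$, which forces $g=f$.

\item Let $L_{ijm}$ be the function \eqref{e_L} associated with an arbitrary triple $i<j<m$. Identity \eqref{e_mean} gives $|L_{ijm}(k)|\leq\EI(k)$, with equality for the triple of Lemma~\ref{l_alt}. This is de la Vall\'ee Poussin's formula
\[
\EI(k)=\max_{i<j<m}|L_{ijm}(k)|.
\]

\item The condition for strictness is necessary. If $T$ has a minimum between two maxima, or a maximum between two minima, then the corresponding $|L_{ijm}|$ is identically $\frac12(\max_lT_l-\min_lT_l)$. A constant vector attains this error, so $\EI$ is constant.
\end{enumerate}

\section{Final Remarks}\label{s_final}

Both the proof above and the one in~\cite{tac} start from the alternation lemma. From there, the original goes through a count of the intersections and tangencies of two exponentials (results 2.8 and 2.9 of that paper), an interpolation lemma (2.10), a comparison of errors (2.11 and 2.12), the construction by cases of an intermediate exponential (2.13 and 2.16) and a separate argument for strictness (2.14). Here Lemma~\ref{l_theta} and identity~\eqref{e_mean} take the place of all these steps.

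The sign of $k$ has played no part. Define $G_k$ in the same way for $k>0$, and let $G_0$ be spanned by $E_0=(t_1,\dots,t_n)$ and $I$, so that $k=0$ stands for fitting by straight lines. For $k=0$, the proofs hold with $t$ in place of $e^{kt}$ as the approximating function: take $v=\pm(E_0-cI)$ in Lemma~\ref{l_alt}, and $s=a$, with the same $A$ and $B$, in Lemma~\ref{l_theta}. Hence Theorem~\ref{t_main} is true on the whole real line, covering decays, lines and growths at once.

\begin{thebibliography}{9}

\bibitem{brh}
I.~Barrodale, F.~D.~K.~Roberts and C.~R.~Hunt.
Computing best $l_p$ approximations by functions nonlinear in one parameter.
\emph{The Computer Journal}, 13:382--386, 1970.

\bibitem{econ}
J.~Cabello S\'anchez, J.~A.~Fern\'andez Torvisco and M.~Rodr\'{\i}guez-Arias Fern\'andez.
TAC method for fitting exponential autoregressive models and others: Applications in economy and finance.
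\emph{Mathematics}, 9(8), 2021.

\bibitem{cheney}
E.~W.~Cheney.
\emph{Introduction to Approximation Theory}.
McGraw-Hill, New York, 1966.

\bibitem{dunham}
C.~B.~Dunham.
Chebyshev approximation by $A+B*\phi(CX)$.
\emph{Computing}, 13:205--213, 1974.

\bibitem{rice}
J.~R.~Rice.
Chebyshev approximation by $ab^x+c$.
\emph{J. Soc. Indust. Appl. Math.}, 8:691--702, 1960.

\bibitem{cheb}
M.~Rodr\'{\i}guez-Arias Fern\'andez, J.~Cabello S\'anchez and J.~A.~Fern\'andez Torvisco.
Chebyshev approximation of exponential data.
arXiv:2304.02686, 2023.

\bibitem{tac}
J.~A.~F.~Torvisco, M.~R.~Arias and J.~Cabello S\'anchez.
A new algorithm to fit exponential decays.
arXiv:1711.07891, 2017 (we follow the numbering of this version).
Published as: A new algorithm to fit exponential decays without initial guess.
\emph{Filomat}, 32(12):4233--4248, 2018.

\end{thebibliography}

\end{document}
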